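# Order versus Peaking and Noise in Functional Observers for Generic Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what is lost when the order of a functional observer is reduced. The plant has $n$ states, $p$ outputs, $r$ target functionals and a generic state matrix. The observer is real, linear and time-invariant, has a fixed order, and has its poles to the left of $-\alpha$. At every order $q\le n-p$ that allows arbitrarily fast poles, the least transient peak and the least measurement-noise gain both grow like $\alpha^D$ as $\alpha\to\infty$, with the same integer $D\ge\ell=\lceil n/p\rceil-1$. For every $D\ge\ell$, the least order that achieves growth $O(\alpha^D)$ is
$$
\max_{0\le j<\min(p,r)}\ \frac{r(n-p)-j(j+1)D}{p+r-2j-1},
$$
up to an additive term bounded in terms of $p$ and $r$ alone. When $p$ divides $n$, the classical order $\min(r\ell,n-p)$ is exactly the least order with the optimal exponent $\ell$. The lower bounds come from limiting flags of nullspaces. The real observers that match them are obtained from quantum Schubert calculus modulo two.

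## I. Introduction

A functional observer reconstructs a few linear combinations of the state, and it may need fewer states than a state observer [1]. How few has been studied since 1966; see [2]–[8].

Consider the plant
$$
\dot x=Ax+Bu,\qquad y=Cx,\qquad z=Lx,
$$
with $n$ states, $p$ independent outputs and $r$ further independent functionals. Put
$$
\ell=\lceil n/p\rceil-1,\qquad \mu=\min(p,r).
$$
For a generic plant, the classical constructions assign arbitrary poles at order $\min(r\ell,n-p)$. Tsui [4], [5] refined this bound for unequal observability indices and argued that the result is the best general one. Darouach [6] characterized observers of order $r$. Fernando [7], [8] describes the orders between $r$ and $n-p$ through the nullspace of an augmented functional. He finds the least order at which one fixed augmentation permits arbitrary pole assignment.

These results say at which orders an observer exists. They do not say how well it can perform. Fast poles cause large transients [9], [10] and amplify measurement noise. For a generic reduced-order Luenberger observer with poles of size $\alpha$, both effects are at best of size $\alpha^\ell$. We ask whether a smaller observer must pay more, and how much.

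Let $\nu_D$ be the least order at which the poles can be moved to the left of $-\alpha$ with a peak of size $O(\alpha^D)$. Define
$$
\varphi_D(x)=\max_{0\le j<\mu}\ \frac{rx-j(j+1)D}{p+r-2j-1}. \tag{1}
$$
The main result, Theorem 6, states that for generic real $A$ and every integer $D\ge\ell$,
$$
\lceil\varphi_D(n-p)\rceil\ \le\ \nu_D\ \le\ \lceil\varphi_D(\min(n,pD))\rceil. \tag{2}
$$
The same number $\nu_D$ governs the noise gain. The two bounds differ by at most $\lceil pr/(|p-r|+1)\rceil$, whatever $n$ and $D$ may be. Up to this constant, the optimal trade-off is the polygon with corners
$$
q_j=\frac{r(n-p)}{p+r-j},\qquad D_j=\frac{q_j}{j},\qquad j=1,\dots,\mu.
$$
At the first corner, the exponent equals the order, as for a single-output plant. The last corner is the classical order with the Luenberger exponent.

The proof has three parts. First, fast observers with exponent $D$ produce a limiting flag of nullspaces of depth $D$. Second, for a generic plant, every real flag, however degenerate, yields observers with that exponent. Counting the dimension of the space of flags gives the lower bound in (2). Third, real flags exist at the upper bound in (2). Dimension counts cannot show this. We use the fact that no quantum product of Schubert classes vanishes modulo two when the ambient dimension is odd, together with a reduction of the even case to the odd one.

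Several ideas come from earlier work. Limits of observer nullspaces under high gain are the subject of Willems' theory of almost invariant subspaces [11]. The order $q_1$ is the observer analogue of the parameter count for pole placement by output feedback [12]. Ravi, Rosenthal and Wang [13] used odd degrees of spaces of rational curves to obtain real compensators; see also [14]. Evaluating quantum cohomology at roots of unity underlies the Vafa–Intriligator formula [15]–[17]. We know of no earlier result giving the growth of the peak or the noise gain across the range of reduced orders.

## II. Notation and Problem Formulation

### A. Notation

Fix real matrices $C$ and $L$ with $p\ge1$ and $r\ge1$ rows, and suppose that these $p+r$ rows are independent. Write
$$
s=p+r,\qquad \mathcal U=\ker C,\qquad \mathcal K=\ker C\cap\ker L.
$$
A statement holds for *generic* $A$ if it holds outside a proper algebraic subset of $\mathbb R^{n\times n}$. This subset may depend on $C$ and $L$, but not on $q$, $D$ or $\alpha$.

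Subspaces are real unless stated otherwise. The annihilator $\mathcal F^\perp$ of a space of columns is a space of rows, and conversely. Limits of subspaces are taken in Grassmannians, which are compact. Norms are Euclidean. We write $f\asymp g$ if $f/g$ stays between two positive constants as $\alpha\to\infty$.

### B. Problem Formulation

An *observer of order $q$* is a real system
$$
\dot w=Nw+Jy+TBu,\qquad \hat z=Mw+Ey,\qquad w\in\mathbb R^q,
$$
whose matrices satisfy Luenberger's equations
$$
TA=NT+JC,\qquad L=MT+EC. \tag{3}
$$
This class contains the observers of [6]–[8]. Here $T$ may also depend on the poles. Suitable $J$ and $E$ exist exactly when
$$
TAx=NTx,\qquad Lx=MTx\qquad(x\in\mathcal U). \tag{4}
$$

The observer is *$\alpha$-fast* if every eigenvalue of $N$ has real part at most $-\alpha<0$. When $w(0)=0$, the estimation error is $Me^{Nt}Tx(0)$. Measurement noise reaches the estimate through
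$$
H(\lambda)=E+M(\lambda I-N)^{-1}J.
$$
Define the *peak* and the *noise gain* by
$$
\pi=\sup_{t\ge0}\|Me^{Nt}T\|,\qquad \gamma=\sup_{\Re\lambda\ge0}\|H(\lambda)\|.
$$
With $R(\lambda)=M(\lambda I-N)^{-1}T$, equations (3) give
$$
R(\lambda)(\lambda I-A)=L-H(\lambda)C. \tag{5}
$$

Let $\pi_q(\alpha)$ and $\gamma_q(\alpha)$ be the infima of $\pi$ and $\gamma$ over all $\alpha$-fast observers of order at most $q$. They equal $+\infty$ if there is no such observer. The objective is to find their growth as $\alpha\to\infty$ with $q$ fixed, and hence
$$
\nu_D=\min\{q:\pi_q(\alpha)=O(\alpha^D)\}.
$$

## III. Nullspace Flags of Fast Observers

### A. Flags

In [8], an observer is represented by one subspace of $\mathcal K$. Recording the growth of its gains requires a chain of subspaces.

**Definition 1 (Flag).** A *flag of depth $D$* for $A$ consists of two chains
$$
\mathcal Z_0\subseteq\dots\subseteq\mathcal Z_D=\mathcal U,\qquad
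\mathcal F_0\subseteq\dots\subseteq\mathcal F_D=\mathbb R^n,
$$
with $\dim\mathcal Z_i=\dim\mathcal F_i-p$ for all $i$, such that
$$
\mathcal Z_0\subseteq\mathcal K,\qquad A\mathcal Z_i\subseteq\mathcal F_i\quad(i\ge0),\qquad \mathcal Z_i\subseteq\mathcal F_{i-1}\quad(i\ge1). \tag{F}
$$
Its *type* is $k=(k_1,\dots,k_D)$, where $k_i=\dim\mathcal F_i/\mathcal F_{i-1}$. Its *order* is $\sum_i k_i=n-\dim\mathcal F_0$.

The order lies between $r$ and $n-p$, and $k_i\le p$. Steps with $k_i=0$ can be deleted, so only finitely many types matter. By compactness, the matrices $A$ having a flag of a given type form a closed set.

**Remark 1 (Trimming).** To obtain a flag, it suffices to have chains satisfying (F) with $\dim\mathcal Z_i\ge\dim\mathcal F_i-p\ge0$. Refine the chain $(\mathcal Z_i)$ to a maximal chain of subspaces of $\mathcal U$, and replace $\mathcal Z_i$ by the member of dimension $\dim\mathcal F_i-p$. The first inequality is automatic when $\mathcal Z_i=\{x\in\mathcal U:Ax\in\mathcal F_i\}$.

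### B. The High-Gain Limit

For a given observer, put $\Gamma=\min(\pi,\gamma)$.

**Lemma 1 (Seminorm of a fast observer).** Fix $A$ and $q$. There is a constant $c$ with the following property. For large $\alpha$, every $\alpha$-fast observer of order at most $q$ determines a positive semidefinite quadratic form $|x|^2$ of rank at most $q$ such that
$$
|x|\le c(1+\Gamma)\|x\|\quad(x\in\mathbb R^n),\qquad
\|Lx\|\le|x|\le\frac4\alpha|Ax|\quad(x\in\mathcal U). \tag{6}
$$

*Proof.* On the line $\Re\lambda=\alpha$ we have $\|H\|\le\gamma$. There we also have $\|R\|\le\pi/\alpha$, since $R$ is the Laplace transform of $Me^{Nt}T$. Let
$$
\beta(\lambda)=\prod_j\frac{\lambda-\lambda_j}{\lambda+\bar\lambda_j-2\alpha},
$$
where the $\lambda_j$ are the eigenvalues of $N$, with multiplicity. Then $|\beta|=1$ on the line. The functions $\beta R$ and $\beta H$ are analytic and bounded to its left.

On the circle $|\lambda|=\alpha/2$, each numerator has modulus at least $|\lambda_j|/2$ and each denominator has modulus at most $7|\lambda_j|/2$. The maximum principle therefore gives
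$$
\|R\|\le7^q\pi/\alpha,\qquad \|H\|\le7^q\gamma
$$
on this circle. For $\alpha\ge4\|A\|$, combining these bounds with (5) gives $\|R\|\le c'(1+\Gamma)/\alpha$ there.

Now $R(\lambda)=-\sum_{i\ge1}MN^{-i}T\lambda^{i-1}$. Cauchy's estimate gives, for $i\ge1$,
$$
\|MN^{-i}T\|\le c'(1+\Gamma)(2/\alpha)^i.
$$
After enlarging $c'$, this also holds for $i=0$, because $\|MT\|\le\pi$ and $\|MT\|\le\|L\|+\gamma\|C\|$. Define
$$
|x|^2=\sum_{i\ge0}(\alpha/4)^{2i}\|MN^{-i}Tx\|^2.
$$
This form vanishes on $\ker T$ and satisfies the first bound in (6). For $x\in\mathcal U$, its first term is $\|Lx\|^2$ by (4). Also by (4), the terms with $i\ge1$ in $|Ax|^2$ sum to $(\alpha/4)^2|x|^2$. ∎

**Theorem 1 (Fast observers produce flags).** Let $A$ be arbitrary, let $q\le n-p$, and let $D\ge0$ be an integer. Suppose that, along a sequence $\alpha\to\infty$, there are $\alpha$-fast observers of order at most $q$ with $\Gamma=o(\alpha^{D+1})$. Then $A$ has a flag of depth $D$ and order at most $q$.

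*Proof.* Diagonalize the form of Lemma 1 in an orthonormal basis $b_1^\alpha,\dots,b_n^\alpha$. Pass to a subsequence along which the basis converges and each ratio
$$
|b_j^\alpha|/\alpha^{i+1},\qquad 0\le i\le D,
$$
converges in $[0,\infty]$. Let $\mathcal F_i^\alpha$ be spanned by those $b_j^\alpha$ for which this ratio tends to zero, and let $\mathcal F_i$ be its limit.

These spaces are nested. The rank bound gives $\dim\mathcal F_0\ge n-q$, and (6) gives $\mathcal F_D=\mathbb R^n$. Expanding in the basis shows that
$$
x_\alpha\to x,\quad |x_\alpha|=o(\alpha^{i+1})\quad\Longrightarrow\quad x\in\mathcal F_i. \tag{7}
$$

Put $\mathcal Z_i^\alpha=\{x\in\mathcal U:Ax\in\mathcal F_i^\alpha\}$. Along a further subsequence, these spaces have constant dimensions and converge to nested spaces $\mathcal Z_i$. They satisfy $A\mathcal Z_i\subseteq\mathcal F_i$ and $\dim\mathcal Z_i\ge\dim\mathcal F_i-p$.

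Write $x\in\mathcal Z_i$ as a limit of vectors $x_\alpha\in\mathcal Z_i^\alpha$. By (6),
$$
\|Lx_\alpha\|\le|x_\alpha|\le\frac4\alpha|Ax_\alpha|=o(\alpha^i).
$$
For $i=0$ this gives $Lx=0$. For $i\ge1$ it gives $x\in\mathcal F_{i-1}$ by (7). Remark 1 completes the proof. ∎

**Corollary 1 (The exponent is at least $\ell$).** For generic $A$ and any fixed order $q$, there is $c>0$ such that $\min(\pi_q(\alpha),\gamma_q(\alpha))\ge c\alpha^\ell$ for all large $\alpha$.

*Proof.* Since $p\ell<n$, the rows of $C,CA,\dots,CA^{\ell-1}$ and the first row of $L$ are independent for generic $A$. Hence there is an $x$ with $Lx\ne0$ and $x,Ax,\dots,A^{\ell-1}x\in\mathcal U$. Iterating (6) gives
$$
0<\|Lx\|\le(4/\alpha)^\ell\,|A^\ell x|=O\bigl((1+\Gamma)\alpha^{-\ell}\bigr).\qquad∎
$$

## IV. Observers from Flags

### A. Dimension Count

**Theorem 2 (Flags of a generic plant).** Let $A$ be generic and have a flag of type $k$, depth $D$ and order $q$. Then the following hold.

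(a) The type satisfies
$$
\sum_{i=1}^D k_i(s-k_i)\ge r(n-p). \tag{8}
$$

(b) For $A'$ near $A$, there are real matrices $T,S,M_0$, depending smoothly on $A'$, such that
$$
Tx=STA'x,\qquad Lx=M_0TA'x\qquad(x\in\mathcal U). \tag{9}
$$
Here $T$ is $q\times n$ of rank $q$, and $S$ is strictly block upper triangular with block sizes $k_1,\dots,k_D$.

*Proof.* Work first over $\mathbb C$, and put
$$
d=n-p-q,\qquad e=\sum_{i<l}k_ik_l.
$$
Let $\mathcal B$ be the variety of pairs of chains of type $k$ that satisfy the conditions of Definition 1 not involving $A$. A point of $\mathcal B$ is obtained by the following choices.

1. Choose $\mathcal Z_0\subseteq\mathcal K$. This has $d(q-r)$ parameters.
2. Choose the chain $\mathcal Z_i/\mathcal Z_0$ in $\mathcal U/\mathcal Z_0$. This has $e$ parameters.
3. For $i=D,\dots,1$, choose $\mathcal F_{i-1}/\mathcal Z_i$ of codimension $k_i$ in the $p$-dimensional space $\mathcal F_i/\mathcal Z_i$. This has $k_i(p-k_i)$ parameters.

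Thus $\mathcal B$ is a tower of Grassmann bundles. In a basis adapted to $(\mathcal Z_i)$, the inclusions $A\mathcal Z_i\subseteq\mathcal F_i$ are seen to impose $dq+e$ independent linear conditions on $A$. The pairs (matrix, flag) therefore form a vector bundle $\mathcal Y$ over $\mathcal B$. It is smooth and irreducible, of dimension $n^2+\rho$, where
$$
\rho=\sum_i k_i(p-k_i)-rd=\sum_i k_i(s-k_i)-r(n-p).
$$
If $\rho<0$, the image of the projection $\mathcal Y\to\mathbb C^{n\times n}$ lies in a proper algebraic subset. This proves (a).

Let $\mathcal Y'\subset\mathcal Y$ be the closed subset on which the map
$$
\bar A:\mathcal U/\mathcal Z_0\longrightarrow\mathbb C^n/\mathcal F_0
$$
induced by $A$ is singular. It is a proper subset, because $\bar A$ can be any block upper triangular matrix. Generic smoothness and the theorem on fibre dimensions give two facts for generic $A$. The projection is a submersion at every point above $A$, and the fibre of $\mathcal Y'$ is empty or has dimension less than $\rho$.

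The real flags of $A$ of type $k$ therefore form a nonempty real manifold of dimension $\rho$. This manifold cannot lie in the fibre of $\mathcal Y'$. Choose a real flag outside $\mathcal Y'$. The submersion has a smooth real local section through it. This provides a flag with invertible $\bar A'$ for every $A'$ near $A$.

Choose $T$ smoothly, with kernel $\mathcal F_0$, so that $T\mathcal F_i$ is spanned by the first $k_1+\dots+k_i$ coordinate vectors. The map $TA':\mathcal U\to\mathbb R^q$ is onto and has kernel $\mathcal Z_0$. Both $T$ and $L$ vanish on $\mathcal Z_0$. Hence (9) determines $S$ and $M_0$ uniquely and smoothly. Finally, $TA'\mathcal Z_i=T\mathcal F_i$ by dimension, so
$$
S(T\mathcal F_i)=T\mathcal Z_i\subseteq T\mathcal F_{i-1}.
$$
This proves (b). ∎

### B. Observer Construction

**Theorem 3 (Flags produce fast observers).** Let $A$ be generic and have a flag of depth $D$ and order at most $q$. Fix real numbers $\zeta_1,\dots,\zeta_q\le-1$. For all large $\alpha$, there is an observer of order $q$ with poles $\alpha\zeta_1,\dots,\alpha\zeta_q$ and
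$$
\pi=O(\alpha^D),\qquad\gamma=O(\alpha^D).
$$

*Proof.* Disconnected modes can be appended, so assume that the flag has order $q$. For $Q$ near $I_n$, apply Theorem 2(b) to $A'=Q^{-1}A$, and put $T_Q=T(A')Q^{-1}$. Then
$$
T_QQx=ST_QAx,\qquad Lx=M_0T_QAx\qquad(x\in\mathcal U). \tag{10}
$$
Let $T_Q^+$ be the Moore–Penrose right inverse of $T_Q$. For a small $q\times q$ matrix $\Delta$, consider the equation
$$
Q=I-T_Q^+\Delta T_QA.
$$
At $\Delta=0$ it reads $Q=I$. The implicit function theorem gives a solution $Q(\Delta)$ tending to $I$ as $\Delta\to0$. For this solution, the first equation in (10) becomes
$$
T_Qx=(S+\Delta)T_QAx\qquad(x\in\mathcal U).
$$
Take
$$
\Delta=\alpha^{-1}\operatorname{diag}(1/\zeta_j),\qquad N=(S+\Delta)^{-1},\qquad M=M_0N,\qquad T=T_Q.
$$
Then (4) holds, and the triangular matrix $N$ has the required eigenvalues. The matrices $S$, $M_0$ and $T$ remain bounded as $\alpha\to\infty$.

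Put $G=\operatorname{diag}(\alpha^{-1}I_{k_1},\dots,\alpha^{-D}I_{k_D})$. The matrix $\alpha G^{-1}(S+\Delta)G$ is bounded and upper triangular, with diagonal entries $1/\zeta_j$. Its inverse $\hat N$ therefore stays in a compact set of Hurwitz matrices. Moreover,
$$
N=\alpha G\hat NG^{-1},\qquad \|G\|\,\|G^{-1}\|\le\alpha^{D-1}.
$$
It follows that
$$
Me^{Nt}T=\alpha M_0G\hat Ne^{\alpha t\hat N}G^{-1}T=O(\alpha^D)
$$
uniformly in $t\ge0$. Similarly, for $\Re\lambda\ge0$,
$$
R(\lambda)=M_0G\hat N(\alpha^{-1}\lambda I-\hat N)^{-1}G^{-1}T=O\!\left(\frac{\alpha^D}{\alpha+|\lambda|}\right).
$$
Since $C$ has full row rank, (5) gives $\gamma=O(\alpha^D)$. ∎

## V. Existence of Real Flags

By Theorem 3, it remains to find real flags. No rank or transversality condition has to be checked on them, so they may be constructed by taking limits.

### A. The Classical Orders

**Lemma 2 (Classical flags).** A generic $A$ has a flag of depth $\ell$ and order at most $\min(r\ell,n-p)$.

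*Proof.* For generic $A$, the rows of $C,\dots,CA^{i-1}$ have rank $\min(ip,n)$. Put
$$
\mathcal Z_i=\bigcap_{l=0}^{\ell-i}\ker CA^l\quad(0\le i\le\ell),\qquad \mathcal F_i=\mathcal Z_{i+1}\quad(1\le i<\ell),\qquad\mathcal F_\ell=\mathbb R^n.
$$
Then $\mathcal Z_0=0$ and $\dim\mathcal Z_1\le p\le\dim\mathcal F_1$. Any $p$-dimensional $\mathcal F_0$ between $\mathcal Z_1$ and $\mathcal F_1$ completes a flag of order $n-p$.

Suppose now that $r\ell<n-p$. Write $L=\sum_{i=0}^\ell H_iCA^i$, and put $T_l=\sum_{i\ge l}H_iCA^{i-l}$. Then $T_0=L$, $T_{\ell+1}=0$, and $T_lx=T_{l+1}Ax$ on $\mathcal U$. Hence the spaces
$$
\mathcal F_i=\bigcap_{l>i}\ker T_l,\qquad\mathcal Z_i=\{x\in\mathcal U:Ax\in\mathcal F_i\}
$$
satisfy (F), with $\dim\mathcal F_0\ge n-r\ell$. Apply Remark 1. ∎

### B. Real Rational Curves

Let $\operatorname{Gr}(r,m)$ be the Grassmannian of $r$-planes in $\mathbb C^m$, with $0<r<m$. Its small quantum cohomology ring is a free $\mathbb Z[\tau]$-module, where $\deg\tau=m$. A basis consists of the Schubert classes $\sigma_{\mathbf a}$ with $m-r\ge a_1\ge\dots\ge a_r\ge0$. The class $\sigma_{\mathbf a}$ has degree $\sum a_i$. Write $\sigma_i=\sigma_{(i,0,\dots,0)}$, and put $\sigma_i=0$ for $i<0$ or $i>m-r$. We use three published facts.

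**(Q1)** [15, §§1–2]. Fix distinct points of $\mathbb P^1$. The coefficient of $\tau^\kappa\sigma_{\mathbf b}$ in a product of Schubert classes is the number of degree-$\kappa$ maps $\mathbb P^1\to\operatorname{Gr}(r,m)$ sending these points into general translates of Schubert varieties. There is one point and one variety for each factor, and one more for the class dual to $\sigma_{\mathbf b}$.

**(Q2)** [16], [18]. The ring is generated over $\mathbb Z$ by $\sigma_1,\dots,\sigma_{m-r}$ and $\tau$, with defining relations
$$
Y_{r+1}=\dots=Y_{m-1}=0,\qquad Y_m=(-1)^{m-r-1}\tau,
$$
where $\sum_iY_it^i=(\sum_i\sigma_it^i)^{-1}$.

**(Q3)** [15]. Giambelli's formula $\sigma_{\mathbf a}=\det(\sigma_{a_i+j-i})_{1\le i,j\le r}$ holds in this ring.

**Lemma 3 (Real curves in odd dimension).** Let $m$ be odd and $0<r<m$. Let $\lambda_0,\dots,\lambda_D$ be distinct real numbers. Let the integers $g_i,h_i$ satisfy $\max(0,r+g_i-m)\le h_i\le\min(r,g_i)$, and put
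$$
c=\sum_{i=0}^D h_i(m-r-g_i+h_i).
$$
Fix a subspace $\Lambda_0\subseteq\mathbb R^m$ of dimension $g_0$. For a dense set of tuples of subspaces $\Lambda_1,\dots,\Lambda_D\subseteq\mathbb R^m$ of dimensions $g_1,\dots,g_D$, there is a real map $f:\mathbb P^1\to\operatorname{Gr}(r,m)$ of degree at most $c/m$ such that
$$
\dim(f(\lambda_i)\cap\Lambda_i)\ge h_i\qquad(0\le i\le D).
$$

*Proof.* Since $m$ is odd, the field $\overline{\mathbb F}_2$ contains a primitive $m$th root of unity $\omega$. Make the substitutions
$$
\tau\mapsto1,\qquad
\sum_i\sigma_it^i\ \mapsto\ \prod_{i=r}^{m-1}(1-\omega^it)=\frac{1-t^m}{\prod_{i<r}(1-\omega^it)}.
$$
The inverse series is $\prod_{i<r}(1-\omega^it)/(1-t^m)$. Its coefficients vanish in degrees $r+1,\dots,m-1$, and its coefficient in degree $m$ is $1$. By (Q2), the substitutions define a ring homomorphism to $\overline{\mathbb F}_2$.

For $i<m$, the image of $\sigma_i$ is the complete symmetric polynomial of degree $i$ in $1,\omega,\dots,\omega^{r-1}$. Only such indices occur in (Q3). By the Jacobi–Trudi identity, the image of $\sigma_{\mathbf a}$ is therefore the Schur polynomial in these elements. This is a quotient of two Vandermonde determinants:
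$$
\prod_{1\le i<j\le r}\frac{\omega^{a_i+r-i}-\omega^{a_j+r-j}}{\omega^{r-i}-\omega^{r-j}}.
$$
It is nonzero, because the integers $a_i+r-i$ are distinct and lie in $\{0,\dots,m-1\}$. Thus every product of Schubert classes has a nonzero image, and so has an odd coefficient.

The condition at $\lambda_i$ defines a Schubert variety. Its partition has $h_i$ parts equal to $m-r-g_i+h_i$. The product of these classes has degree $c$. It therefore contains some $\tau^\kappa\sigma_{\mathbf b}$, with $\kappa\le c/m$, whose coefficient is odd.

Real translates are Zariski dense, so (Q1) applies to a dense set of real translates. Complex conjugation then permutes an odd number of maps and must fix one of them. This proves the claim for a dense set of tuples $(\Lambda_0,\dots,\Lambda_D)$. The claim is invariant under $GL_m(\mathbb R)$. An element near the identity moves an approximation of $\Lambda_0$ to $\Lambda_0$ itself, so $\Lambda_0$ may be prescribed. ∎

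### C. The Intermediate Orders

Call $(\mathcal Z_0,\mathcal F_0)$ a *pair of order $q$* if
$$
\mathcal Z_0\subseteq\mathcal K,\qquad\mathcal Z_0+A\mathcal Z_0\subseteq\mathcal F_0,\qquad\dim\mathcal U/\mathcal Z_0=\dim\mathbb R^n/\mathcal F_0=q.
$$
The matrix $\lambda I-A$ then induces a square pencil
$$
\mathcal P(\lambda):\mathcal U/\mathcal Z_0\longrightarrow\mathbb R^n/\mathcal F_0.
$$
Its left kernel is $\mathcal F_0^\perp\cap\mathcal E_\lambda$, where
$$
\mathcal E_\lambda=\{v:v(\lambda I-A)\mathcal U=0\}.
$$

**Lemma 4 (From coranks to flags).** Let $q=k_1+\dots+k_D$. Suppose that for all distinct nonzero real $\lambda_1,\dots,\lambda_D$, there is a pair of order $q$ with $\operatorname{corank}\mathcal P(\lambda_i)\ge k_i$ for every $i$. Then $A$ has a flag of type $k$.

*Proof.* Fix the points and the pair. Choose $\Omega_i\subseteq\mathcal F_0^\perp\cap\mathcal E_{\lambda_i}$ of dimension $k_i$, and put $c_i=\sum_{l>i}k_l$. We construct nested subspaces $\mathcal Z_i\subseteq\mathcal U$ and $\mathcal F_i\subseteq\mathbb R^n$, both of codimension $c_i$, such that
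$$
\mathcal Z_i+A\mathcal Z_i\subseteq\mathcal F_i,\qquad\Omega_l\mathcal F_i=0\quad(l>i).
$$
These properties hold for $i=0$. Suppose that they hold for $i-1$.

The square map $\mathcal U/\mathcal Z_{i-1}\to\mathbb R^n/\mathcal F_{i-1}$ induced by $\lambda_iI-A$ has $\Omega_i$ in its left kernel. Its kernel therefore contains a $k_i$-dimensional subspace $\mathcal Z_i/\mathcal Z_{i-1}$. Thus
$$
(I-A/\lambda_i)\mathcal Z_i\subseteq\mathcal F_{i-1}. \tag{11}
$$
Let $l>i$, $v\in\Omega_l$ and $x\in\mathcal Z_i$. Both $v(\lambda_lI-A)x$ and $v(\lambda_iI-A)x$ vanish, so $vx=0$. Consequently
$$
\mathcal F_{i-1}+\mathcal Z_i\subseteq\Bigl(\sum_{l>i}\Omega_l\Bigr)^\perp.
$$
The left side has codimension at least $c_i$, and the right side has codimension at most $c_i$. Choose $\mathcal F_i$ of codimension $c_i$ between them. Then $A\mathcal Z_i\subseteq\mathcal F_i$ by (11), which completes the induction.

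Now let every $\lambda_i$ tend to infinity, and pass to a subsequence along which the chains converge. In the limit, (11) becomes $\mathcal Z_i\subseteq\mathcal F_{i-1}$. ∎

The next theorem is a converse to (8), with $n$ in place of $n-p$.

**Theorem 4 (Real flags).** Suppose that $1\le k_i\le\mu$, that $q=\sum_i k_i\le n-p$, and that
$$
\sum_{i=1}^D k_i(s-k_i)\ge rn. \tag{12}
$$
Then every real $A$ has a real flag of type $k$.

*Proof.* The conclusion is a closed condition, so we may assume that $A$ is generic. Fix distinct nonzero real $\lambda_1,\dots,\lambda_D$. We construct the pair required in Lemma 4.

*Step 1: Reduction to odd dimension.* Choose $\epsilon\in\{0,1\}$ so that $m=s-\epsilon$ is odd. From (12), $q(s-1)\ge rn>rq$. Hence $p\ge2$ and $r<m$. Let $C'$ consist of $C$ and the first $r-\epsilon$ rows of $L$, so that it has $m$ rows.

Put $a=\lfloor n/m\rfloor$ and $g_0=m(a+1)-n$. For generic $A$, the pair $(A,C')$ has $g_0$ observability indices equal to $a$, and the others equal $a+1$. Consider the left kernel of the pencil $(\lambda I-A)|_{\ker C'}$. It has a minimal polynomial basis whose row degrees are these indices minus one [19], [20].

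Multiply each of the $g_0$ rows of degree $a-1$ by $\lambda$, and call the resulting $m\times n$ matrix $\Psi(\lambda)$. It has degree at most $a$, and the left kernel $\Lambda_0$ of $\Psi(0)$ has dimension $g_0$. For $\lambda\ne0$, its rows form a basis of
$$
\{v:v(\lambda I-A)\in\operatorname{row}C'\}.
$$
This space contains $\mathcal E_\lambda$, which has dimension $p$ because $(A,C)$ is observable.

*Step 2: A real curve.* Apply Lemma 3 with
$$
\lambda_0=0,\qquad h_0=\min(r,g_0),\qquad g_i=p,\quad h_i=k_i\quad(i\ge1).
$$
Its hypotheses hold because $\epsilon\le k_i\le\mu$. Since $(r-h_0)(g_0-h_0)=0$, the total codimension is
$$
c=mh_0-rg_0+\sum_i k_i(k_i-\epsilon).
$$
Take a tuple $(\Lambda_1,\dots,\Lambda_D)$ in the dense set of Lemma 3. Let $W(\lambda)$ be a real $r\times m$ minimal basis of the resulting curve, whose degree is $\kappa\le c/m$.

The $r\times r$ minors of $W\Psi$ have degree at most $\kappa+ra$. They are divisible by $\lambda^{h_0}$, because $W(0)\Psi(0)$ has rank at most $r-h_0$. Let $V(\lambda)$ be a minimal basis of the rational row space of $W\Psi$. Its row degrees then sum to at most $\kappa+ra-h_0$.

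Let $\mathcal T$ be the span of all coefficient rows of $V$. Then
$$
\begin{aligned}
m\dim\mathcal T&\le m\bigl(\kappa+r(a+1)-h_0\bigr)\\
&\le rn+\sum_i k_i(k_i-\epsilon)\ \le\ (s-\epsilon)q=mq,
\end{aligned}
$$
where the last inequality is (12). Thus $\dim\mathcal T\le q$. Since $\mathcal T$ contains the rows of $W(\lambda_i)\Psi(\lambda_i)$, we also have
$$
\dim\bigl(\mathcal T\cap\Lambda_i\Psi(\lambda_i)\bigr)\ge k_i\qquad(1\le i\le D). \tag{13}
$$

*Step 3: The pair.* Each row $v(\lambda)=\sum_{l=0}^e v_l\lambda^l$ of $V$ satisfies $v(\lambda)(\lambda I-A)\in\operatorname{row}C'$ for all $\lambda$. Comparing coefficients gives
$$
v_e\in\operatorname{row}C',\qquad v_lA\in v_{l-1}+\operatorname{row}C'\qquad(v_{-1}=0).
$$
The $r$ leading coefficient rows of a minimal basis are independent. Hence the space $\mathcal X=\mathcal T+\operatorname{row}C+\operatorname{row}L$ satisfies
$$
\mathcal T+\mathcal TA+\operatorname{row}C+\operatorname{row}L\subseteq\mathcal X,\qquad\dim\mathcal X\le\dim\mathcal T+p. \tag{14}
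$$

Enlarge $\mathcal X$ until the dimension bound in (14) is an equality. If $\dim\mathcal T<q$, take $v\in\mathcal X\setminus\mathcal T$, adjoin $v$ to $\mathcal T$, and adjoin $vA$ to $\mathcal X$. This is a variant of the one-row extension of [8, Theorem 1], and it preserves (13) and (14). Repeating these operations gives
$$
\dim\mathcal T=q,\qquad\dim\mathcal X=q+p.
$$

Finally, let $\Lambda_i\Psi(\lambda_i)$ tend to $\mathcal E_{\lambda_i}$ within the dense set, and take limits of $\mathcal T$ and $\mathcal X$ along a subsequence. Then $(\mathcal X^\perp,\mathcal T^\perp)$ is a pair of order $q$. By (13), its pencil has corank at least $k_i$ at $\lambda_i$. ∎

## VI. Fixed- and All-Order Characterization

### A. Fixed-Order Characterization

For $q\le n-p$, let $D(q)$ be the least depth of a flag of order at most $q$. Put $D(q)=\infty$ if there is no such flag.

**Theorem 5 (The exponent at a prescribed order).** Let $A$ be generic and $q\le n-p$.

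(a) If $D(q)<\infty$, then $\ell\le D(q)\le q$ and
$$
\pi_q(\alpha)\asymp\gamma_q(\alpha)\asymp\alpha^{D(q)}.
$$
One family of observers attains both rates. Its poles may be placed at $\alpha\zeta_1,\dots,\alpha\zeta_q$ for any prescribed real $\zeta_j\le-1$.

(b) If $D(q)=\infty$, then for large $\alpha$ there is no $\alpha$-fast observer of order at most $q$.

*Proof.* In (a), Theorem 3 gives the upper bounds and the pole locations. If $\pi_q$ or $\gamma_q$ were $o(\alpha^{D(q)})$ along a sequence, Theorem 1 would give a flag of depth $D(q)-1$ and order at most $q$. This is impossible. Corollary 1 now gives $D(q)\ge\ell$, and deleting empty steps gives $D(q)\le q$.

For (b), suppose that arbitrarily fast observers exist. Then $\gamma_q(\alpha)$ is finite for every $\alpha>0$. By the Tarski–Seidenberg theorem it is a semialgebraic function, and so it is polynomially bounded as $\alpha\to\infty$ [21, §2.6]. Theorem 1 then gives a flag of order at most $q$, a contradiction. ∎

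### B. All-Order Characterization

**Theorem 6 (The order–exponent trade-off).** Let $A$ be generic and let $D\ge\ell$ be an integer. Then $\nu_D$ is also the least order with $\gamma_q(\alpha)=O(\alpha^D)$. Moreover, $\nu_D\le n-p$ and
$$
\lceil\varphi_D(n-p)\rceil\ \le\ \nu_D\ \le\ \lceil\varphi_D(\min(n,pD))\rceil.
$$
These two bounds differ by at most $\lceil pr/(|p-r|+1)\rceil$.

*Proof.* By Lemma 2 and Theorem 5, the least orders for the peak and for the noise gain are at most $n-p$. Both equal the least order of a flag of depth at most $D$. We use the identity
$$
k(s-k)=(s-2j-1)k+j(j+1)-(k-j)(k-j-1). \tag{15}
$$
For integers $k$ and $j$, the last product is nonnegative. It vanishes when $k\in\{j,j+1\}$.

*Lower bound.* For a flag of order $q$ and depth at most $D$, equations (8) and (15) give
$$
r(n-p)\le(s-2j-1)q+j(j+1)D\qquad(0\le j<\mu).
$$
Hence $q\ge\varphi_D(n-p)$.

*Upper bound.* Taking $k=\mu$ in (15), and using $\mu(s-\mu)=pr$, shows that
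$$
\varphi_D(pD)=\mu D. \tag{16}
$$
If $pD<n$, then $D=\ell$. In this case Lemma 2 gives $\nu_\ell\le\min(r\ell,n-p)\le\mu\ell$, as required.

Otherwise put $q=\lceil\varphi_D(n)\rceil$. By (16), $q\le\mu D$. We may assume that $q\le n-p$. Choose $j<\mu$ with $jD\le q\le(j+1)D$, and write $q$ as a sum of $D$ numbers $k_i\in\{j,j+1\}$. By (15) and (1),
$$
\sum_i k_i(s-k_i)=(s-2j-1)q+j(j+1)D\ge rn.
$$
Delete any zero entries and apply Theorem 4.

Finally, every denominator in (1) is at least $|p-r|+1$, and the two arguments of $\varphi_D$ differ by at most $p$. This bounds the difference. ∎

**Corollary 2 (The classical order is the threshold).** If $A$ is generic and $p$ divides $n$, then
$$
\nu_\ell=\min(r\ell,n-p).
$$
At every smaller order, each $\alpha$-fast observer has peak and noise gain at least $c\alpha^{\ell+1}$, for some $c>0$ and all large $\alpha$.

*Proof.* Here $p\ell=n-p$, so both bounds in Theorem 6 equal $\mu\ell$ by (16). The second statement follows from Theorem 5. ∎

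**Corollary 3 (Effective number of outputs).** Let $A$ be generic, let $r\le q\le n-p$, and put
$$
\theta(q)=p+r-\frac{r(n-p)}q.
$$
If $D(q)$ is finite, then $\theta(q)>0$ and $D(q)\ge q/\theta(q)$. Conversely, $D(q)\le\lceil q/j\rceil$ for every integer $j$ with $1\le j\le\min(\mu,\theta(q)-rp/q)$.

*Proof.* Consider the concave function
$$
\psi(x)=sx-x^2/D(q)-r(n-p).
$$
By (8) and the Cauchy–Schwarz inequality, it is nonnegative at the order $q'\le q$ of a flag of depth $D(q)$. It is nonnegative at $n-p$, because $pD(q)\ge p\ell\ge n-p$. Thus $\psi(q)\ge0$, which is the first claim. For the second, split $q$ into $\lceil q/j\rceil$ positive parts of size at most $j$. Then (12) holds, since $q(s-j)\ge rn$. ∎

The parameter $\theta$ runs from $2p+r-n$ at the Darouach order to $p$ at the Luenberger order.

**Corollary 4 (Deadbeat observers).** For generic $A$ and $D\ge\ell$, the least order of a solution of (3) with $N^D=0$ also satisfies (2). In discrete time, such an observer is exact after $D$ steps.

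*Proof.* The matrix $A'=A^{-1}$ is generic. Equations (9) for $A'$ are equations (4) for $A$, with $(TA',S,M_0)$ in place of $(T,N,M)$. A flag of depth at most $D$ for $A'$ gives a solution of (9) with $S^D=0$, by Theorem 2(b). Conversely, such a solution of order $q\le n-p$ gives a flag of order at most $q$. Take $\mathcal F_i=\ker S^iT$ and $\mathcal Z_i=\{x\in\mathcal U:A'x\in\mathcal F_i\}$, and apply Remark 1. Theorem 6 for $A'$ finishes the proof. ∎

## VII. Illustrative Examples

### A. A Large Plant

Let $n=1000$ and $p=r=10$, so that $\ell=99$. For generic $A$, Theorem 6 gives the following values.

| Exponent $D$ | 99 | 125 | 200 | 300 | $\ge527$ |
|---|---|---|---|---|---|
| Least order $\nu_D$ | 990 | 684–695 | 580–587 | 548–553 | 522–527 |

Arbitrarily fast poles are available with little more than half of the Luenberger order. However, the term $j=1$ in (1) shows that every order up to $527$ has exponent at least $471$. Order $553$, which is less than six percent above the minimum, achieves exponent $300$. The exponent $99$ requires all $990$ states.

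### B. Dependence on the Real Plant

We show that the generic value of $\nu_D$ is not determined by $(n,p,r,D)$. Take $n=8$ and $p=r=2$, the dimensions of the example in [8]. Theorem 6 gives $\nu_3=6$ and $\nu_D\ge4$ for every $D\ge4$.

Write $x=(\xi,\eta)\in\mathbb R^4\times\mathbb R^4$ with $\xi=(y,z)$. For a $2\times2$ matrix $\Theta$, let $A_\Theta$ be the state matrix of
$$
\dot\xi=\eta-\begin{pmatrix}I\\0\end{pmatrix}z,\qquad
\dot\eta=-\begin{pmatrix}\Theta\\0\end{pmatrix}z.
$$
The pairs of order four are
$$
\mathcal Z_0=\{\xi=0,\ W\eta=0\},\qquad\mathcal F_0=\mathcal Z_0+A_\Theta\mathcal Z_0=\{W\xi=W\eta=0\},
$$
where $W=(W_1\ \ W_2)$ is a $2\times4$ matrix of rank two. Put $Y=\operatorname{adj}(W_2)W_1$. Up to sign, the determinant of $\mathcal P(\lambda)$ is
$$
\det\bigl(W_1(\lambda I+\Theta)+\lambda^2W_2\bigr)
=\lambda^4\det W_2+\lambda^2\operatorname{tr}\bigl(Y(\lambda I+\Theta)\bigr)+\det W_1\det(\lambda I+\Theta).
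$$
A flag makes $\mathcal P$ block triangular with constant diagonal blocks, so this determinant must be constant. If $\operatorname{tr}\Theta\ne0$, that means
$$
\det W_1=\det W_2=\operatorname{tr}Y=\operatorname{tr}(Y\Theta)=0. \tag{17}
$$
The quantities $\det W_1$, $Y$ and $\det W_2$ are the Plücker coordinates of $W$, up to signs. They satisfy the single relation $\det Y=\det W_1\det W_2$.

First take $\Theta=\begin{pmatrix}1&-1\\1&1\end{pmatrix}$. Under (17), $Y$ is symmetric, traceless and singular. A real such matrix is zero, which contradicts $\operatorname{rank}W=2$. There is therefore no flag of order four for $A_\Theta$, nor, by closedness, for nearby matrices. Thus $\nu_4\ge5$ for generic $A$ near $A_\Theta$.

Next take $\Theta=\operatorname{diag}(1,2)$. The line defined by (17) meets the Plücker quadric where $Y_{12}Y_{21}=0$. These are two real transversal intersections. For $A$ near $A_\Theta$, the pairs of order four are still $(\mathcal Z_0,\mathcal Z_0+A\mathcal Z_0)$. The implicit function theorem therefore gives a real pair with constant $\det\mathcal P$.

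If this constant is zero, Lemma 4 gives a flag of type $(1,1,1,1)$. Otherwise, write $\mathcal P(\lambda)=\lambda\bar I-\bar A$. Then $\bar A^{-1}\bar I$ is nilpotent, and triangularizing it gives such a flag. Thus $\nu_4=4$ for generic $A$ near this second matrix.

The obstruction is the one found by Willems and Hesselink [22] for real output feedback with two inputs and two outputs.

## VIII. Discussion and Conclusion

### A. Discussion

The results explain the role of the classical bound defended in [5]. For large generic plants with $p,r\ge2$, it is far from the least order that allows fast poles. It is, however, the least order that preserves the Luenberger exponent. This holds exactly when $p$ divides $n$, and otherwise up to a constant depending only on $p$ and $r$.

The scope is limited in three ways. The trade-off is proved for generic $A$ and for linear time-invariant observers of fixed order; only Theorems 1 and 4 cover every $A$. The constants multiplying $\alpha^D$ depend on the plant and are not estimated. The parity argument proves existence and does not supply an efficient design algorithm. Section VII-B shows that the gap in (2) cannot always be zero, but the best possible gap is left open.

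### B. Conclusion

For a generic plant, one integer governs both the least peak and the least noise gain at each order $q\le n-p$ that allows arbitrarily fast poles. It is the least depth of a real nullspace flag of order at most $q$. A flag of type $k$ requires $\sum k_i(p+r-k_i)\ge r(n-p)$. If $k_i\le\min(p,r)$ and $\sum k_i\le n-p$, one exists as soon as this sum reaches $rn$. These two conditions determine the least order for every attainable exponent, up to a constant independent of the size of the plant.
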